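# Hiding a Stackelberg Leader's Incentives with Near-Optimal Commitments

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who commits optimally against every follower type can be probed, and then manipulated, in polynomial time. We ask whether she can prevent this by giving up a little payoff. We let her randomize over commitments, provided that she loses at most $\varepsilon$ in expectation against *every* follower type, and we determine how much protection this can buy. In $n\times n$ games, inducing an outcome that leaves the leader a fixed margin above her maximin value takes $n^{\Theta(1+\varepsilon\log n)}$ queries in the worst case, for all $\varepsilon$ below a constant. Hence manipulation remains polynomial exactly when $\varepsilon=O(1/\log n)$. For margins of order $1/n$, a loss of $O(1/n)$ can force $2^{\Omega(n)}$ queries, although a follower who knew the leader's payoffs would need none. The lower bounds use explicit security games and hold even if the follower sees the leader's whole lottery. The matching algorithm observes only the actions played.

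## 1 Introduction

A Stackelberg leader who tailors her commitment to the follower's reported payoffs invites false reports. Birmpas et al. [2021] showed that a suitable report can induce any outcome that pays the leader at least her maximin value. Their construction needs the leader's payoffs, which suggests keeping those payoffs secret. Chen, Deng, Gan, and Li [2025] showed that secrecy does not help an exact optimizer. By presenting polynomially many fabricated types, as a user with many accounts on a platform might, the follower learns enough to manipulate her optimally.

A leader who expects to be probed need not optimize exactly. She could reveal nothing by ignoring all reports, but she would then lose the benefit of adapting to her honest followers. This raises the following question:

> *Can a leader remain nearly optimal against every follower type and still withhold the information needed to manipulate her? How many queries does a given loss of payoff cost the manipulator?*

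We study this question in $m\times n$ games with payoffs in $[0,1]$. The leader uses a *policy*, which answers each reported type with a lottery over commitments. The policy is *$\varepsilon$-optimal* if, for every type, its expected payoff is within $\varepsilon$ of that of an optimal commitment. The follower queries the policy and then chooses a type to imitate.

### 1.1 Main Result

The follower aims for his best outcome among those that pay the leader at least $\delta$ more than her maximin value. We call $\delta$ the *margin*. If he knows her payoffs, he can come within $\varepsilon/\delta$ of this benchmark against every $\varepsilon$-optimal policy (Observation 4.1). So when $\varepsilon\ll\delta$, any protection must come from secrecy.

- First, secrecy can protect her. There are games and efficiently computable $\varepsilon$-optimal policies for which the follower needs $n^{\Omega(1+\varepsilon\delta^{-2}\log m)}$ queries to obtain any constant fraction of the benchmark (Theorem 5.1). With fewer queries, he most likely sees only answers that do not depend on the leader's secret.

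- Second, this trade-off is optimal. For every fixed margin and accuracy, $\mathrm{poly}(m)\cdot n^{O(1+\varepsilon\log m)}$ queries suffice in every game and against every $\varepsilon$-optimal policy, once $\varepsilon$ is below a constant (Theorem 5.2). The running time has the same form. The bounds also match in their dependence on $\delta$ whenever the leader's largest payoff exceeds her maximin value by $O(\delta)$. Without this condition, a factor of at most $O(1/\delta)$ remains between the exponents.

- Third, for thin margins the barrier is exponential. In $n\times n$ games with $\delta=\Theta(1/n)$ and $\varepsilon=\delta/100$, the worst-case number of queries is $2^{\Theta(n)}$ (Section 8).

### 1.2 Technique Overview

A manipulation combines an *offer*, which is the desired outcome, with a *threat* that makes the leader's alternatives worse. In our hard instances the offer is public and only the threat is hidden.

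- First, we hide the columns that form the threat among harmless decoys. The follower designs the best response regions, so he might try to make the leader reveal one column at a time. A covering argument rules this out (Lemma 6.2). Against every type, the leader either has a riskless commitment or can spread her risk over many columns. She can do so without consulting her secret.

- Second, for the upper bound, we show that the follower can use a sequence of types to simulate a commitment to a mixed action, while keeping his offer available (Lemma 7.1). The leader must then either take the offer or reveal a strategy that does well against that mixed action.

- Third, at a fixed margin there is a threat with $O(\log m)$ columns, but enumerating such threats costs $n^{O(\log m)}$ queries however small $\varepsilon$ is. We split a threat into about $\delta/\varepsilon$ *blocks*. Each block carries so much weight that the leader cannot afford to misrepresent it. A convex relaxation then lets us learn about single blocks and recombine independently drawn blocks into a new threat (Section 7.2).

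### 1.3 Related Work

**Learning the Leader's Incentives** The closest work is that of Chen et al. [2025], whose oracles all report on exact equilibria. They name general policies and the leader's counteractions as directions for further study, and observe that learning a policy needs structural assumptions. Near-optimality is such an assumption. Our lower bound shows that their polynomial bounds, for learning and for manipulation, do not extend to it. Our upper bound locates the range of $\varepsilon$ in which polynomial manipulation survives. Unlike their algorithm, ours is approximate and does not recover the leader's payoffs.

**Imitative Deception and Its Countermeasures** Gan et al. [2019] introduced imitative deception, together with the deterministic and randomized policies that we use. They design a public policy for a finite set of types, so the protection comes from incentives. In our regime, no policy protects a leader whose payoffs are known. Gan et al. [2023] study near-optimal behavior on the follower's side.

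**Concealing Payoffs** Play that is independent of one's private information goes back to the non-revealing strategies of Aumann and Maschler [1995]. Ananthakrishnan et al. [2024] show that an informational advantage can persist in the equilibria of a repeated game. Krishnamurthy [2025] describes how to perturb choices to weaken a revealed-preference test, and Xu et al. [2021] study the query cost of privacy when it is the querying party who hides. These works do not bound an attacker's queries against a policy that is near-optimal for every type.

**Searching for Strategies in Unknown Games** Near-optimal strategies of logarithmic support are due to Althöfer [1994] and Lipton and Young [1994]. Ben Daniel [2026] studies how many game-independent guesses are needed to find one, with a lower bound that plants a random set of columns. Bei et al. [2015] prove exponential lower bounds for linear programs whose oracle names only a violated constraint. Our algorithm uses Blackwell's [1956] approachability argument, and its relaxation follows the idea of consistent local distributions [Sherali and Adams, 1990].

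## 2 Preliminaries

The leader has $m\ge2$ actions (rows) and the follower has $n\ge2$ actions (columns). Their payoffs are $u^L,u^F\in[0,1]^{m\times n}$. We write $\Delta_m$ for the probability simplex on $[m]$. Any matrix $u$ is extended bilinearly, $u(\mathbf x,\mathbf y)=\sum_{i,j}x_iy_ju(i,j)$, also to vectors that are not normalized. Actions are identified with unit vectors. A *profile* is a pair $s=(\mathbf x,j)\in\Delta_m\times[n]$. We write $|\mathbf z|=\sum_iz_i$, and $\log$ has base 2.

### 2.1 Stackelberg Equilibrium

A *follower type* is a matrix $f\in\mathbb R^{m\times n}$. The profiles available to the leader against $f$, and her optimal payoff, are

$$\Gamma(f):=\Big\{(\mathbf x,j): j\in\operatorname*{argmax}_{j'\in[n]}f(\mathbf x,j')\Big\},\qquad V(f):=\max_{s\in\Gamma(f)}u^L(s).$$

A maximizer is a *strong Stackelberg equilibrium* (SSE) of $(u^L,f)$. One can be computed in polynomial time [Conitzer and Sandholm, 2006].

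### 2.2 Inducible Profiles and Margins

Let $M:=\max_{\mathbf x\in\Delta_m}\min_ju^L(\mathbf x,j)$. By the minimax theorem, there is $\mathbf y^*\in\Delta_n$ such that

$$u^L(i,\mathbf y^*)\le M\quad\text{for all }i\in[m].\tag{1}$$

**Theorem 2.1** (Birmpas et al. [2021])**.** *For any real matrix $u^L$, a profile $s$ is an SSE of $(u^L,f)$ for some type $f$ if and only if $u^L(s)\ge M$.*

Such profiles are called *inducible*.

**Definition 1** (Margin and spread)**.** The *margin* of a profile $s$ is $u^L(s)-M$. The *spread* of the game is the largest margin, $\max_{i,j}u^L(i,j)-M$. For $\delta>0$ not exceeding the spread, let

$$\mathrm{OPT}(\delta):=\max\{u^F(s):u^L(s)\ge M+\delta\}.$$

## 3 Main Problem: Manipulating a Near-Optimal Policy

**Definition 2** (Policy)**.** A *policy* $\pi$ assigns to each type $f$ a probability distribution $\pi(f)$ on $\Gamma(f)$. We denote the resulting expected payoffs by $u^L(\pi(f))$ and $u^F(\pi(f))$. The leader's *loss* against $f$ is $V(f)-u^L(\pi(f))$. The policy is *$\varepsilon$-optimal* if this loss is at most $\varepsilon$ for every $f$.

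**Definition 3** (Oracles)**.** On input $f$, the *lottery oracle* returns $\pi(f)$. The *action oracle* draws $(\mathbf x,j)\sim\pi(f)$ and then $i\sim\mathbf x$, using fresh randomness, and returns only $(i,j)$.

The follower knows $u^F$, but neither $u^L$ nor $\pi$. He makes adaptive queries and outputs a type $f$, aiming to bring $u^F(\pi(f))$ close to $\mathrm{OPT}(\delta)$. We prove lower bounds for the lottery oracle and upper bounds for the action oracle. Both therefore apply when the follower observes the drawn profile $(\mathbf x,j)$.

*Remark 1.* A lottery over commitments differs from a single mixed strategy, because the follower responds to the commitment that is drawn. As in an SSE, the leader selects among tied best responses.

*Remark 2.* If $\varepsilon\ge\delta$, the leader can turn down an SSE of margin $\delta$ by playing a maximin strategy. Secrecy matters when $\varepsilon$ is a small fraction of $\delta$.

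## 4 Warm-up: What a Single Type Can Enforce

Near-optimal policies give little protection against an informed follower.

**Observation 4.1.** *There is a type $f$ such that $u^F(\pi(f))\ge\mathrm{OPT}(\delta)-\varepsilon/\delta$ for every $\varepsilon$-optimal policy $\pi$.*

To see this, let $s$ attain $\mathrm{OPT}(\delta)$ and put $w=u^L-\delta u^F$. Then $w(s)\ge M$, while the maximin value of $w$ is at most $M$. By Theorem 2.1, $s$ is an SSE of $(w,f)$ for some $f$. Since $s\in\Gamma(f)$,

$$\delta\, u^F(\pi(f))=u^L(\pi(f))-w(\pi(f))\ge u^L(s)-\varepsilon-w(s)=\delta\, u^F(s)-\varepsilon.$$

We will also use an explicit approximate version of Theorem 2.1.

**Observation 4.2.** *Let $s=(\mathbf x^s,j^s)$, $\mathbf y\in\Delta_n$, and $w\in\mathbb R^{m\times n}$. Suppose that $w(s)\le0$ and $w(i,\mathbf y)\le0$ for all $i$. Then one can efficiently construct a type $f$ such that $s\in\Gamma(f)$ and $w<1$ on $\Gamma(f)$.*

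Set $f(i,j)=\lambda_j(1-w(i,j))$, where $\lambda_{j^s}=1+\max_{i,j}|w(i,j)|$ and $\lambda_j=1$ otherwise. For $j\ne j^s$ we have $f(s)\ge\lambda_{j^s}\ge f(\mathbf x^s,j)$, so $s\in\Gamma(f)$. Every $\mathbf x\in\Delta_m$ satisfies $w(\mathbf x,\mathbf y)\le0$, so some column has a positive $f$-payoff against $\mathbf x$. Every best response $j$ then has $f(\mathbf x,j)>0$, which means $w(\mathbf x,j)<1$.

## 5 Main Theorems

### 5.1 The Lower Bound

In the next theorem the follower knows the family of games and policies. Only the index $S$ is secret.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\ge0$, $0<\delta\le1/8$, $m\ge\delta^{-2}$, and $n\ge(\delta^{-1}\log m)^4$, and put*

$$\beta:=n^{-c_0(1+\varepsilon\delta^{-2}\log m)}.$$

*There are a matrix $u^F$, a policy $\pi_0$, and a finite family $(u^L_S,\pi_S)_S$ such that each game $(u^L_S,u^F)$ has spread at most $4\delta$ and $\mathrm{OPT}(\delta)=1$, and each $\pi_S$ is $\varepsilon$-optimal for $u^L_S$ and computable in polynomial time. For uniformly random $S$, every randomized algorithm that makes $Q$ queries to the lottery oracle of $\pi_S$ satisfies the following.*

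*(i) With probability at least $1-Q\beta$, all the answers it receives are those of $\pi_0$.*

*(ii) Its output $f$ has $\mathbb E\,u^F(\pi_S(f))\le(Q+1)\beta$.*

*Moreover, the leader's loss against any fixed type, averaged over $S$, is at most $2(\log m)/n$.*

By the last statement, the policy can cost far less than $\varepsilon$ on honest followers whose types are independent of the secret.

### 5.2 The Upper Bound

**Theorem 5.2.** *Suppose we are given $u^F$ and rationals $\varepsilon\ge0$ and $\alpha,\delta,H\in(0,1]$ such that the spread lies in $[\delta,H]$ and $\varepsilon\le\alpha\delta/16$. With the action oracle of any $\varepsilon$-optimal policy $\pi$, one can find, with probability at least $2/3$, a type $f$ with*

$$u^F(\pi(f))\ge\mathrm{OPT}(\delta)-\alpha.$$

*The number of queries is $\mathrm{poly}(m,n^t,1/\alpha,1/\delta)$, where*

$$t=O\Big(1+\frac{\varepsilon H\log m}{\alpha\delta^3}\Big).$$

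*The running time is polynomial in this bound and the bit size of the input.*

The choice $H=1$ is always valid.

### 5.3 Summary

An algorithm that earns $1/2$ with probability $2/3$ on the games of Theorem 5.1 must have $(Q+1)\beta\ge1/3$. Combining this with Theorem 5.2 for $\alpha=1/2$ gives the trade-off.

**Corollary 5.3.** *Fix $C\ge4$. Let $m,n,\delta$ be as in Theorem 5.1, with $n$ sufficiently large, and let $\varepsilon\le\delta/32$. Over games of spread at most $C\delta$ and $\varepsilon$-optimal policies, the worst-case number of queries needed to obtain $\mathrm{OPT}(\delta)-1/2$ with probability $2/3$ is*

$$n^{\Theta(1+\varepsilon\delta^{-2}\log m)},$$

*up to a factor polynomial in $m$. In particular, for fixed $\delta$ the complexity over all $n\times n$ games is $n^{\Theta(1+\varepsilon\log n)}$. It is polynomial if and only if $\varepsilon=O(1/\log n)$.*

## 6 Hiding the Threat

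### 6.1 The Games

Fix positive integers $c,r,d$, with $c$ even. There are $c$ *regions*. Each region has $2r$ *zones*, and each zone has $d$ *targets*.

- The columns are the $2crd$ targets and at least one *idle* action.
- For each region and each set of $r$ of its zones, there is a *patrol row*, which leaves exactly those $r$ zones unguarded. There is also one *concession row*. Any remaining rows are copies of patrol rows.
- The secret $S$ contains one target from every zone. These are the targets that the leader values, and the others are decoys.

The construction fits whenever $m\ge c\binom{2r}{r}+1$ and $n\ge2crd+1$. For a patrol row $i$, let

$$u^L_S(i,j):=\begin{cases}0&\text{if }j\in S\text{ and }i\text{ leaves the zone of }j\text{ unguarded};\\1&\text{otherwise.}\end{cases}$$

The concession row pays the leader $1-\frac1{4c}$ against an idle column and $0$ against a target. The follower receives $1$ if the leader concedes and he is idle, and $0$ otherwise.

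**Observation 6.1.** *For every $S$, we have $M=1-\frac1{2c}$. Hence the spread is $\frac1{2c}$ and $\mathrm{OPT}(\frac1{4c})=1$.*

Indeed, the uniform distribution on $S$ holds every patrol row to $1-\frac r{2cr}$ and the concession row to $0$. Conversely, the uniform distribution on the distinct patrol rows leaves each zone unguarded with probability $\frac1{2c}$.

### 6.2 A Policy That Ignores the Secret

Call $\mathbf x\in\Delta_m$ a *patrol* if it puts no weight on the concession row. The *exposure* of a zone under $\mathbf x$ is the probability that it is unguarded. Let $N:=cr/2$.

**Lemma 6.2.** *For every type $f$, one can find one of the following in polynomial time, without using $S$.*

*(i) $N$ profiles $(\mathbf x^\ell,j_\ell)\in\Gamma(f)$ such that the $j_\ell$ are targets in distinct zones, and each $\mathbf x^\ell$ is a patrol under which the zone of $j_\ell$ has exposure at most $2/c$.*

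*(ii) A profile $(\mathbf x,j)\in\Gamma(f)$ such that $\mathbf x$ is a patrol, and $j$ is idle or lies in a zone of exposure $0$.*

Fix a deterministic procedure for this task. Let $\pi_0(f)$ be the uniform distribution on the profile or profiles that it finds. This policy never concedes, so it pays the follower $0$. The leader follows it unless it is too costly:

$$\pi_S(f):=\begin{cases}\pi_0(f)&\text{if }u^L_S(\pi_0(f))\ge1-\varepsilon;\\ \text{an SSE of }(u^L_S,f)&\text{otherwise.}\end{cases}\tag{2}$$

To trigger the second case, a single query must place many valuable targets among $j_1,\dots,j_N$. A query that places only a few of them gets no indication that it has done so.

**Proposition 6.3.** *Each $\pi_S$ is $\varepsilon$-optimal for $u^L_S$. Statements (i) and (ii) of Theorem 5.1 hold for these games whenever*

$$\beta\ge\binom Nk d^{-k},\qquad\text{where }k:=\lfloor\varepsilon c^2r/4\rfloor+1.$$

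*The loss against a fixed type, averaged over $S$, is at most $2/(cd)$.*

Theorem 5.1 follows by taking $c=\Theta(1/\delta)$, $r=\Theta(\log m)$, and $d$ as large as possible (Appendix A.3).

The same policy prevents learning. A patrol row and a target form a non-inducible profile exactly when the target is valuable and unguarded. The set of inducible profiles therefore determines $S$. By statement (i), $Q$ queries recover this set with probability at most $d^{-2cr}+Q\beta$. Against an exact optimizer, Chen et al. [2025] recover it in polynomial time.

The many ties in $u^L_S$ are inessential. The policy $\pi_S$ is $(\varepsilon+2\xi)$-optimal for every matrix within $\xi$ of $u^L_S$ in each entry, and margins change by at most $2\xi$.

## 7 Finding a Threat

We now turn to Theorem 5.2. Fix an offer $s=(\mathbf x^s,j^s)$. We will eventually try a polynomial-size list of offers. Let

$$v(i,j):=u^L(s)-u^L(i,j)\in[-1,1]$$

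be the leader's *shortfall* relative to the offer. If $s$ has margin at least $\delta$, Eq. (1) gives

$$v(i,\mathbf y^*)\ge\delta\quad\text{for all }i\in[m].\tag{3}$$

### 7.1 Simulating a Mixed Response

For $\mathbf y\in\Delta_n$ and $\mathbf z\in\mathbb R^m_{\ge0}$ with $|\mathbf z|\le1$, define a distribution on action pairs by

$$D_{\mathbf y}(\mathbf z):=(1-|\mathbf z|)\,\mathbf x^s\mathbf e_{j^s}^{\top}+\mathbf z\mathbf y^{\top}.$$

Under this distribution, the leader takes the offer with probability $1-|\mathbf z|$. Otherwise she faces an action drawn from $\mathbf y$ independently of her own.

The follower can force average play to have nearly this form. Let $\nu_f$ denote the distribution of the action oracle's answer to $f$. All matrix norms are entrywise.

**Lemma 7.1.** *For $\eta,\gamma\in(0,1)$, there is a procedure $\mathrm{Balance}(s,\mathbf y)$ that queries $Q=\lceil10mn/(\gamma\eta^2)\rceil$ types $f_1,\dots,f_Q$, each with $s\in\Gamma(f_\tau)$, and returns $\mathbf z$. With probability at least $1-\gamma$,*

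$$\|\nu-D_{\mathbf y}(\mathbf z)\|_1\le\eta,\qquad\text{where }\nu:=\frac1Q\sum_{\tau=1}^Q\nu_{f_\tau}.\tag{4}$$

Because the offer is always available, near-optimality limits the leader's shortfall against every substantial part of $\mathbf y$.

**Lemma 7.2.** *Suppose that Eq. (4) holds.*

*(i) Some queried type $f$ has $u^F(\pi(f))\ge u^F(s)-|\mathbf z|-\eta$.*

*(ii) If $\mathbf y'\in\Delta_n$ satisfies $\mathbf y'\le K\mathbf y$ coordinatewise, then $v(\mathbf z,\mathbf y')\le K(\varepsilon+\eta)$.*

By (i), it suffices to find a $\mathbf y$ for which $|\mathbf z|$ is small. By (ii), each failed attempt yields information.

### 7.2 Blocks and Beliefs

Put $\alpha':=\alpha/4$ and $b:=(H+\delta)/2$, and let

$$L:=\Big\lceil\frac{128H\ln(4m)}{\delta^2}\Big\rceil,\qquad K:=\min\Big\{L,\Big\lfloor\frac{\alpha'\delta}{4\varepsilon}\Big\rfloor\Big\},\qquad t:=\Big\lceil\frac LK\Big\rceil,\qquad\eta:=\frac{\alpha'\delta}{4K},$$

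with $K=L$ if $\varepsilon=0$. The assumptions of Theorem 5.2 give $\delta\le b\le H$, $K\ge1$, and

$$K(\varepsilon+\eta)\le\alpha'\delta/2.\tag{5}$$

A *block* is a tuple $T\in[n]^t$, and $\mathbf y_T\in\Delta_n$ is its empirical distribution. Our threats will be averages of $K$ blocks. There are $n^{Kt}$ ways to form such a threat, but we keep records only for the $n^t$ blocks.

**Definition 4** (Belief)**.** A *belief* is a tuple $P=(P_1,\dots,P_m)$ of distributions on pairs $(T,h)\in[n]^t\times\{0,\dots,t\}$ such that:

- all the $P_i$ give $T$ the same marginal distribution, denoted $p$; and
- each $P_i$ gives $h$ the marginal distribution $\mathrm{Bin}(t,b)$.

For $p(T)>0$, the *predicted shortfall* is $\hat v_P(i,T):=\mathbb E_{P_i}[\,2h/t-H\mid T\,]$. We write $\hat v_P(\mathbf z,T)=\sum_iz_i\hat v_P(i,T)$.

Beliefs form a polytope. The next lemma shows that one of them never overestimates the true shortfall.

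**Lemma 7.3.** *If $s$ has margin at least $\delta$, there is a belief $P^*$ such that $\hat v_{P^*}(i,T)\le v(i,\mathbf y_T)$ for every row $i$ and every block $T$ of positive probability.*

A general belief need not come from any game. The binomial marginals nevertheless ensure that its blocks combine into a threat that it predicts to work.

**Lemma 7.4.** *Let $P$ be any belief, and draw $T_1,\dots,T_K$ independently from $p$. With probability at least $1/2$,*

$$\frac1K\sum_{k=1}^K\hat v_P(i,T_k)\ge\frac{3\delta}4\ \text{ for all }i,\qquad\text{and}\qquad p(T_k)\ge\frac1{4Kn^t}\ \text{ for all }k.\tag{6}$$

### 7.3 Refining the Belief

For a block $T$ and a vector $\mathbf z$, define a linear function of the belief:

$$\Phi_{T,\mathbf z}(P):=\sum_{i,h}z_i\Big(\frac{2h}t-H\Big)P_i(T,h)-\frac{\alpha'\delta}2\sum_hP_1(T,h).$$

It equals $p(T)\big(\hat v_P(\mathbf z,T)-\alpha'\delta/2\big)$ if $p(T)>0$, and $0$ otherwise.

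The procedure $\mathrm{Search}(s)$ starts with the set $\mathcal B$ of all beliefs and repeats the following steps.

1. If $\mathcal B$ is empty, stop. Otherwise let $P$ be its point of minimum Euclidean norm.
2. Draw $T_1,\dots,T_K$ independently from $p$, redrawing until Eq. (6) holds. Let $\mathbf y=\frac1K\sum_k\mathbf y_{T_k}$.
3. Let $\mathbf z=\mathrm{Balance}(s,\mathbf y)$. If $|\mathbf z|\le\alpha'$, stop.
4. Add the constraints $\Phi_{T_k,\mathbf z}\le0$, for $k\in[K]$, to $\mathcal B$.

**Proposition 7.5.** *For every $s$, $\mathrm{Search}(s)$ calls $\mathrm{Balance}$ at most*

$$I:=1+m(t+1)\Big(\frac{48Kn^t}{\alpha'\delta}\Big)^2$$

*times. If $s$ has margin at least $\delta$ and Eq. (4) holds in every call, it stops in Step 3.*

To prove Theorem 5.2, we run this procedure for every offer on the list and return the queried type with the best estimated payoff. Appendix B.6 gives the details.

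## 8 Hiding in Other Regimes

Theorem 5.1 uses few zones with many decoys each. Using many zones with a constant number of decoys gives an exponential bound.

**Theorem 8.1.** *For all large $n$, there are $\delta=\Theta(1/n)$ and a distribution over $n\times n$ games with $(\delta/100)$-optimal policies such that the following hold. An informed follower can earn $0.99$ in every game. A follower who makes $Q$ queries to the lottery oracle earns at most $(Q+1)2^{-\Omega(n)}$ in expectation.*

Lemmas 7.1 and 7.2 also show that the exponent has the right order, and that our policies have to randomize.

**Proposition 8.2.** *The payoff guarantee of Theorem 5.2 can be achieved with:*

*(i) $8^n\cdot\mathrm{poly}(m,n,1/\alpha,1/\delta)$ queries in general;*

*(ii) $\mathrm{poly}(m,n,1/\alpha,1/\delta)$ queries if, for every $f$, each profile in the support of $\pi(f)$ pays the leader at least $V(f)-\varepsilon$. This includes all deterministic $\varepsilon$-optimal policies.*

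## 9 Conclusion

Randomizing over commitments can keep a leader's incentives secret at a small loss against every follower type. At a fixed margin, the worst-case cost of manipulating her in $n\times n$ games is $n^{\Theta(1+\varepsilon\log n)}$ queries. The protection becomes superpolynomial as soon as $\varepsilon\log n$ is unbounded.

Two questions remain. When the spread is much larger than the margin, our exponents scale as $\delta^{-2}$ and $\delta^{-3}$, and we have not determined the correct power. Also, the lower bound is a worst-case statement that relies on decoy actions. It would be useful to characterize the priors over leader payoffs for which hiding is possible.

## A Omitted Proofs in Section 6

### A.1 Proof of Lemma 6.2

Call a zone *cheap* if there is $(\mathbf x,j)\in\Gamma(f)$ such that $\mathbf x$ is a patrol, $j$ lies in the zone, and the zone has exposure at most $2/c$ under $\mathbf x$. One linear program per target finds all cheap zones, together with witnesses. If there are at least $N$ cheap zones, we have (i).

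Otherwise there are fewer than $cr/2$ cheap zones, so fewer than $c/2$ regions contain more than $r$ of them. We can therefore select $c/2$ regions and, in each, $r$ zones that are not cheap. Each of these selections specifies a patrol row. Let $\mathbf x$ be uniform on these $c/2$ rows. The selected zones have exposure exactly $2/c$ under $\mathbf x$, and all other zones have exposure $0$.

Let $j$ be a best response of $f$ to $\mathbf x$. If $j$ lay in a selected zone, that zone would be cheap. Hence $(\mathbf x,j)$ satisfies (ii). □

### A.2 Proof of Proposition 6.3

Since $V(f)\le1$, Eq. (2) defines an $\varepsilon$-optimal policy.

Fix $f$. If $\pi_0(f)$ comes from case (ii) of Lemma 6.2, it pays the leader $1$ for every $S$. In case (i), let $X$ be the number of indices $\ell$ with $j_\ell\in S$. The zones of the $j_\ell$ are distinct, so $X\sim\mathrm{Bin}(N,1/d)$. A profile with $j_\ell\notin S$ pays $1$, and one with $j_\ell\in S$ pays at least $1-2/c$. Thus

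$$1-u^L_S(\pi_0(f))\le\frac2c\cdot\frac XN=\frac{4X}{c^2r}.\tag{7}$$

The right side can exceed $\varepsilon$ only if $X\ge k$. Consequently,

$$\Pr_S[\pi_S(f)\ne\pi_0(f)]\le\Pr[X\ge k]\le\binom Nkd^{-k}\le\beta.$$

In both cases of Eq. (2), the loss of $\pi_S$ is at most the left side of Eq. (7). Its expectation is therefore at most $2/(cd)$.

Now fix the random choices of a $Q$-query algorithm and run it against $\pi_0$. This determines queries $f_1,\dots,f_Q$ and an output $f_{Q+1}$, none of which depends on $S$. With probability at least $1-Q\beta$, the policies $\pi_S$ and $\pi_0$ agree on $f_1,\dots,f_Q$. In that event, induction on the queries shows that the run against $\pi_S$ is the same run. This proves (i).

With probability at least $1-(Q+1)\beta$, the policies agree on $f_{Q+1}$ as well, and the follower earns $0$. Otherwise he earns at most $1$. Averaging over the algorithm's random choices proves (ii). □

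### A.3 Proof of Theorem 5.1

Take

$$c=2\Big\lfloor\frac1{8\delta}\Big\rfloor,\qquad r=\Big\lfloor\frac{\log m}4\Big\rfloor,\qquad d=\Big\lfloor\frac{n-1}{2cr}\Big\rfloor.$$

Since $\delta\le1/8$ and $m\ge64$, we have $\frac1{8\delta}\le c\le\frac1{4\delta}$ and $r\ge(\log m)/8$. The rows fit because

$$c\binom{2r}r+1\le c\,4^r\le\frac{\sqrt m}4\cdot\sqrt m.$$

The columns fit by the choice of $d$. Moreover, $cr\le n^{1/4}/16$, so $d\ge\frac n{2cr}-1\ge\frac n{4cr}$.

By Observation 6.1, the spread is at most $4\delta$ and $\mathrm{OPT}(\delta)=1$. The policies run in polynomial time by Lemma 6.2 and Eq. (2). Finally,

$$\frac Nd\le\frac{2(cr)^2}n\le n^{-1/2},\qquad k\ge\max\Big\{1,\frac{\varepsilon\log m}{2048\,\delta^2}\Big\}\ge\frac{1+\varepsilon\delta^{-2}\log m}{2049}.$$

Since $\binom Nkd^{-k}\le(N/d)^k$, Proposition 6.3 applies with $c_0=1/4098$. The average loss is at most $2/(cd)\le8r/n\le2(\log m)/n$. □

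## B Omitted Proofs in Section 7

### B.1 Proof of Lemma 7.1

Let $Z=\{D_{\mathbf y}(\mathbf z):\mathbf z\ge0,\ |\mathbf z|\le1\}$, a polytope of probability distributions. Let $X_\tau$ be the indicator matrix of the $\tau$-th answer, and put $A_\tau=X_1+\dots+X_\tau$.

After $\tau\ge0$ queries, the procedure chooses $\zeta_\tau\in Z$ minimizing $\|A_\tau-\tau\zeta\|_2$, and sets

$$R_\tau=A_\tau-\tau\zeta_\tau,\qquad w(i,j)=R_\tau(i,j)-\langle R_\tau,\zeta_\tau\rangle.$$

By the optimality of $\zeta_\tau$ (or because $R_0=0$), every $\zeta\in Z$ satisfies $\langle w,\zeta\rangle=\langle R_\tau,\zeta-\zeta_\tau\rangle\le0$. Taking $\mathbf z=\mathbf 0$ gives $w(s)\le0$, and taking $\mathbf z=\mathbf e_i$ gives $w(i,\mathbf y)\le0$. The next query $f_{\tau+1}$ is the type supplied by Observation 4.2. At the end, the procedure returns $\mathbf z$ with $D_{\mathbf y}(\mathbf z)=\zeta_Q$.

Two probability distributions have squared Euclidean distance at most $2$. Hence

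$$\|R_{\tau+1}\|_2^2\le\|R_\tau+X_{\tau+1}-\zeta_\tau\|_2^2\le\|R_\tau\|_2^2+2\langle w,X_{\tau+1}\rangle+2.$$

Given the past, the expectation of $\langle w,X_{\tau+1}\rangle$ is an average of $w$ over profiles in $\Gamma(f_{\tau+1})$, so it is at most $1$. It follows that $\mathbb E\|R_Q\|_2^2\le4Q$.

The matrices $X_\tau-\nu_{f_\tau}$ are martingale differences, each with expected squared norm at most $1$. Thus $\mathbb E\|A_Q-Q\nu\|_2^2\le Q$. Combining the two bounds,

$$\mathbb E\|\nu-\zeta_Q\|_1^2\le mn\,\mathbb E\|\nu-\zeta_Q\|_2^2\le mn\cdot\frac{2(4Q+Q)}{Q^2}\le\gamma\eta^2.$$

Markov's inequality gives Eq. (4). □

### B.2 Proof of Lemma 7.2

For (i), the average of $u^F(\pi(f_\tau))$ over $\tau$ is

$$\langle u^F,\nu\rangle\ge\langle u^F,D_{\mathbf y}(\mathbf z)\rangle-\eta\ge(1-|\mathbf z|)\,u^F(s)-\eta\ge u^F(s)-|\mathbf z|-\eta.$$

For (ii), let $\lambda_j=y'_j/(Ky_j)\in[0,1]$, with $\lambda_j=0$ if $y_j=0$. Define $g(i,j)=\lambda_jv(i,j)\in[-1,1]$.

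Consider $(\mathbf x,j)\in\Gamma(f_\tau)$. Since $s\in\Gamma(f_\tau)$, we have $v(\mathbf x,j)\le V(f_\tau)-u^L(\mathbf x,j)$. The right side is nonnegative, so it also bounds $g(\mathbf x,j)$. Taking expectations under $\pi(f_\tau)$ and averaging over $\tau$ gives $\langle g,\nu\rangle\le\varepsilon$. By Eq. (4),

$$\varepsilon+\eta\ge\langle g,D_{\mathbf y}(\mathbf z)\rangle=(1-|\mathbf z|)\lambda_{j^s}v(s)+\frac1Kv(\mathbf z,\mathbf y').$$

Since $v(s)=0$, the claim follows. □

### B.3 Proof of Lemma 7.3

Let $q(i,j)=(H+v(i,j))/2$. Since $u^L(s)\ge M$ and the spread is at most $H$, we have $v\ge-H$. Hence $q(i,j)\in[0,1]$. Eq. (3) gives $q(i,\mathbf y^*)\ge b>0$.

Define $P_i^*$ as follows. Draw the $t$ entries of $T$ independently from $\mathbf y^*$. For each entry $j$, toss an independent coin whose probability of heads is

$$q(i,j)\cdot\frac b{q(i,\mathbf y^*)}\le q(i,j),$$

and let $h$ be the number of heads.

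The distribution of $T$ does not depend on $i$. Unconditionally, the $t$ coins are independent and each has bias $b$. So $P^*$ is a belief. Finally, $\mathbb E_{P_i^*}[h/t\mid T]\le q(i,\mathbf y_T)$, which gives

$$\hat v_{P^*}(i,T)\le2q(i,\mathbf y_T)-H=v(i,\mathbf y_T).\qquad\square$$

### B.4 Proof of Lemma 7.4

The blocks with $p(T)<1/(4Kn^t)$ have total probability at most $1/(4K)$. The second condition in Eq. (6) therefore fails with probability at most $1/4$.

Fix a row $i$. Put

$$Y=\sum_{k=1}^K\mathbb E_{P_i}[h\mid T=T_k],\qquad\mu=Ktb,\qquad\theta=\frac\delta{8b}.$$

The first condition fails for $i$ exactly when $2Y/(Kt)-H<3\delta/4$, that is, when $Y<(1-\theta)\mu$. By independence and the conditional Jensen inequality,

$$\mathbb E\,e^{-\theta Y}\le\big(\mathbb E_{P_i}e^{-\theta h}\big)^K=(1-b+be^{-\theta})^{Kt}\le e^{\mu(-\theta+\theta^2/2)}.$$

Markov's inequality, together with $Kt\ge L$ and $b\le H$, gives

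$$\Pr[Y<(1-\theta)\mu]\le e^{-\mu\theta^2/2}=\exp\Big(-\frac{Kt\delta^2}{128b}\Big)\le\frac1{4m}.$$

A union bound over the rows completes the proof. □

### B.5 Proof of Proposition 7.5

**Number of Calls** Suppose that an iteration with belief $P$ reaches Step 4, so that $|\mathbf z|>\alpha'$. By Eq. (6), the average of $\hat v_P(\mathbf z,T_k)$ over $k$ is at least $\frac34\delta|\mathbf z|>\frac34\alpha'\delta$. For some $k$, therefore,

$$\Phi_{T_k,\mathbf z}(P)\ge p(T_k)\,\frac{\alpha'\delta}4\ge\frac{\alpha'\delta}{16Kn^t}.$$

Since $|2h/t-H|\le2$ and $\|\mathbf z\|_2\le1$, the coefficient vector of $\Phi_{T_k,\mathbf z}$ has Euclidean norm at most $3\sqrt{t+1}$. The next belief $P'$, if there is one, has $\Phi_{T_k,\mathbf z}(P')\le0$. Hence

$$\|P'-P\|_2\ge\rho:=\frac{\alpha'\delta}{48Kn^t\sqrt{t+1}}.$$

The belief $P$ is the minimum-norm point of a convex set containing $P'$. Thus $\langle P,P'-P\rangle\ge0$, and so $\|P'\|_2^2\ge\|P\|_2^2+\rho^2$. Every belief has squared norm at most $m$. At most $1+m/\rho^2=I$ beliefs can therefore be visited.

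**Correctness** Suppose that $s$ has margin at least $\delta$ and that Eq. (4) holds in every call. In each iteration $\mathbf y_{T_k}\le K\mathbf y$. Lemma 7.2 (ii) and Eq. (5) then give $v(\mathbf z,\mathbf y_{T_k})\le\alpha'\delta/2$ for every $k$. By Lemma 7.3, $\Phi_{T_k,\mathbf z}(P^*)\le0$. So $P^*$ is never removed from $\mathcal B$, and the procedure can stop only in Step 3. □

### B.6 Proof of Theorem 5.2

**The Offers** For every column $j$ and every multiple $\sigma\in[0,1]$ of $\alpha'$, list the profiles $(\mathbf x,j)$ such that $\mathbf x$ is a vertex of

$$\{\mathbf x\in\Delta_m:u^F(\mathbf x,j)\ge\sigma\}.$$

This polytope is a simplex cut by one halfspace. It has at most $m^2$ vertices, all on edges of the simplex, so the list has size $O(m^2n/\alpha)$.

Let $s^*=(\mathbf x^*,j)$ attain $\mathrm{OPT}(\delta)$, and round $u^F(s^*)$ down to a multiple $\sigma$ of $\alpha'$. The corresponding polytope contains $\mathbf x^*$, and $u^L(\cdot,j)$ attains its maximum over the polytope at a vertex. The list therefore contains an offer $s$ with margin at least $\delta$ and $u^F(s)\ge\mathrm{OPT}(\delta)-\alpha'$.

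**The Algorithm** Run $\mathrm{Search}$ on every listed offer, with $\gamma=1/(10I)$. Abandon an offer if an execution of Step 2 fails $\lceil\log(10I)\rceil$ times in a row. Then estimate $u^F(\pi(f))$ for every queried type $f$, using fresh queries. By Hoeffding's inequality, polynomially many samples make all estimates accurate to within $\alpha'/2$ with probability at least $9/10$. Return the type with the largest estimate.

Consider the run on the offer $s$ above. By Lemma 7.4, it is abandoned with probability at most $1/10$. By Lemma 7.1, Eq. (4) fails in one of its calls with probability at most $1/10$. If neither happens, Proposition 7.5 and Lemma 7.2 (i) provide a queried type with payoff at least

$$u^F(s)-\alpha'-\eta\ge\mathrm{OPT}(\delta)-3\alpha'.$$

The final selection loses at most another $\alpha'$. The output thus earns at least $\mathrm{OPT}(\delta)-\alpha$ with probability at least $7/10$.

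**Complexity** If $K=L$, then $t=1$. Otherwise $K\ge\alpha'\delta/(8\varepsilon)$, and

$$t\le1+\frac{8\varepsilon L}{\alpha'\delta}=O\Big(1+\frac{\varepsilon H\log m}{\alpha\delta^3}\Big).$$

The query bound follows from Lemma 7.1 and Proposition 7.5.

The minimizations in $\mathrm{Balance}$ and in Step 1 are convex quadratic programs, which can be solved exactly in polynomial time [Kozlov et al., 1980]. Bit sizes do not accumulate. The programs in $\mathrm{Balance}$ involve only $s$, integer counts, and a vector $\mathbf y$ whose entries are multiples of $1/(Kt)$. The constraints added in Step 4 involve only the resulting vectors $\mathbf z$ and the input parameters. □

## C Omitted Proofs in Section 8

### C.1 Proof of Theorem 8.1

Use the games of Section 6 with $r=1$, $d=5000$, and $c=2\lfloor(n-1)/20000\rfloor$. They need $2c+1\le n$ rows and $10^4c+1\le n$ columns. Set $\delta=\frac1{4c}$ and $\varepsilon=\delta/100$. By Observations 4.1 and 6.1, an informed follower can earn $0.99$.

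In Proposition 6.3 we have $N=c/2$ and $k>c/1600$. Therefore

$$\binom Nkd^{-k}\le\Big(\frac{eN}{kd}\Big)^k\le\Big(\frac{800e}{5000}\Big)^k\le2^{-c/1600}=2^{-\Omega(n)}.\qquad\square$$

### C.2 Proof of Proposition 8.2

We keep the list of offers and the final selection from Appendix B.6, and replace $\mathrm{Search}$ by direct calls to $\mathrm{Balance}$ with $\gamma=1/10$. For an offer of margin at least $\delta$, it suffices to exhibit one call in which Eq. (4) implies $|\mathbf z|\le\alpha'$. By Eq. (3), we always have $\delta|\mathbf z|\le v(\mathbf z,\mathbf y^*)$.

For (i), take $\eta=\alpha'\delta/4$ and try every $\mathbf y\in\Delta_n$ whose entries are multiples of $\frac1{2n}$. There are $\binom{3n-1}{n-1}\le8^n$ such vectors. Since $\sum_j\lceil ny^*_j\rceil\le2n$, one of them satisfies $\mathbf y^*\le2\mathbf y$. For this vector, Lemma 7.2 (ii) gives $\delta|\mathbf z|\le2(\varepsilon+\eta)\le\alpha'\delta$.

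For (ii), take $\eta=\alpha'\delta/(8n)$, and let $\mathbf y$ be the average of $\mathbf e_{j^s}$ and the uniform distribution. Every profile that the leader draws has shortfall at most $\varepsilon$. So $\sum_i\nu(i,j)\big(v(i,j)-\varepsilon\big)\le0$ for each column $j$. Eq. (4) and $v(s)=0$ give

$$y_j\,v(\mathbf z,j)\le\varepsilon\sum_iD_{\mathbf y}(\mathbf z)(i,j)+2\eta\le2\varepsilon y_j+2\eta.$$

Here we used that column $j\ne j^s$ has mass at most $y_j$, and that column $j^s$ has mass at most $1\le2y_{j^s}$. Since $y_j\ge\frac1{2n}$, we obtain $v(\mathbf z,j)\le2\varepsilon+4n\eta\le\alpha'\delta$ for all $j$. Averaging over $j\sim\mathbf y^*$ gives $|\mathbf z|\le\alpha'$. □
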